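# Optimal convergence factors for the nonlinear complementarity problem with a weak diagonal nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the nonlinear complementarity problem with a $P$-matrix $A$ and a diagonal nonlinearity whose slopes are bounded by $s$. We study the best worst-case convergence factor of any method, per evaluation of the nonlinearity and its derivative; arithmetic is not counted. For every $P$-matrix, the optimal deterministic factor is $(\gamma_A+o(1))s$ as $s\to0$, where $\gamma_A$ is given by a joint spectral radius. For $s$ below a threshold depending on $A$, the optimal randomized factor for the mean error is $\tau_As$ up to absolute constants. Here $\tau_A^2$ is the largest spectral radius of the entrywise square of the inverse of a principal submatrix. We also give bounds that do not require this threshold. For the discrete obstacle problem in dimension $d\le3$ with mesh size $h$ and fixed $s\le2$, the deterministic factor stays away from zero, whereas the randomized factor is $O(h^{d/2}\ln(1/h))$.

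**Keywords:** nonlinear complementarity; matrix splitting; optimal convergence factor; joint spectral radius; randomized method

**Mathematics Subject Classification:** 90C33, 65H10, 65Y20

## 1. Introduction

The subject of this paper is the nonlinear complementarity problem NCP$(A,\varphi)$: find $z\in R^n$ with

$$z\ge0,\quad w=Az+\varphi(z)\ge0,\quad z^{\mathrm T}w=0. \tag{1.1}$$

Here $A$ is a $P$-matrix and $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))^{\mathrm T}$ has bounded slopes. Positive row scalings preserve the solutions, so we may take all slope bounds equal: $|\varphi_i'|\le s$.

The modulus-based matrix splitting methods of Bai [2] were carried over to (1.1) in [3, 4]. Fang [1] did the same for the simplified (SMMS) method of Wu and Li [5]. His convergence conditions use a spectral radius or a 2-norm, and his quasi-optimal parameter minimizes one of the resulting upper bounds. As he points out, these conditions are only sufficient. They leave open how fast (1.1) can actually be solved when $A$ and the slope bound are all that is known.

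Optimal methods are known for scalar contractions [6] and for whole classes of Lipschitz maps [7–9]. For finite-sum minimization, randomization is known to help [10], and it can gain a power of the number of summands per pass [11]. The multivariate lower bounds in these works are free to choose a hard coupling between the variables. In (1.1) the coupling is prescribed and known, and only $n$ functions of one variable are unknown.

We treat each matrix separately. The main results, Theorems 3.1 and 3.2, concern small $s$. They determine the optimal deterministic factor exactly to first order, and the optimal randomized factor up to absolute constants. The two factors are governed by different matrix quantities, whose ratio can be of order $\sqrt n$. The deterministic lower bound covers all splittings and parameter matrices, as well as Newton, secant and Anderson methods.

Two further results hold under explicit bounds on $s$. Theorem 3.3 is a weaker deterministic lower bound whose constants do not depend on $n$. Theorem 3.4 is a randomized upper bound for $M$-matrices with nonnegative row sums. Examples are given in Section 4.

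## 2. The iteration methods and their convergence factors

Operations on vectors and inequalities between them are componentwise. The symbol $\|\cdot\|$ denotes the maximum norm, and $\mathbf 1$ is the vector of ones. A norm $\nu$ is *absolute* if $\nu(x)=\nu(|x|)$; such a norm is monotone. We call $\varphi$ *admissible* if each $\varphi_i$ is in $C^\infty(R)$ and $|\varphi_i'|\le s$.

Let $S(q)$ be the solution of (1.1) for $\varphi\equiv q$. For an index set $J$, put $C_J=-A_{JJ}^{-1}$, and let $S_J(q)$ equal $C_Jq_J$ on $J$ and zero elsewhere. The map $S$ is continuous and piecewise linear with pieces $S_J$ [12]. It therefore has Lipschitz constant $L=\max_J\|C_J\|$.

Except in Theorem 3.3, we assume $sL\le1/2$. Then $S\circ\varphi$ and $S_J\circ\varphi$ are contractions. We denote their fixed points by $z^*$ and $z^J$. The point $z^*$ is the unique solution of (1.1), and $z^*=z^J$ when $J$ is its support. The residual $\mathrm{res}(z)=\|z-S(\varphi(z))\|$ satisfies

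$$\tfrac12\|z-z^*\|\le\mathrm{res}(z)\le\tfrac32\|z-z^*\|. \tag{2.1}$$

The same holds for $\mathrm{res}_J(z)=\|z-S_J(\varphi(z))\|$ and $z^J$.

A *method* knows $A$ and $s$. It chooses points $q\in R^n$, called queries, one after another. At each query it receives all $\varphi_i(q_i)$ and $\varphi_i'(q_i)$; this is one *evaluation*. After $N$ evaluations it outputs $z^{(N)}$. Its choices are arbitrary functions of the earlier answers. For a randomized method they are measurable functions of those answers and a random seed. For instance, the SMMS step

$$(\Phi+F)z^{(k+1)}=Gz^{(k)}+|(A-\Phi)z^{(k)}+\varphi(z^{(k)})|-\varphi(z^{(k)}),\qquad A=F-G,$$

uses one evaluation. The optimal convergence factor is

$$\varrho=\limsup_{N\to\infty}\Big(\inf_{\text{methods}}\ \sup_\varphi\ \mathbb E\|z^{(N)}-z^*\|\Big)^{1/N},$$

where $\varphi$ is admissible and $\|\varphi(0)\|\le1$. We write $\varrho_{\rm det}(A,s)$ or $\varrho_{\rm ran}(A,s)$ according to the class of methods.

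For a square matrix $C$, let $C\circ C=(c_{ij}^2)$ and define

$$\gamma(C)=\lim_{k\to\infty}\max\|C\Delta_k\cdots C\Delta_1\|^{1/k},\qquad \tau(C)=\rho(C\circ C)^{1/2}.$$

The maximum is over diagonal matrices with $|\Delta_j|\le I$. Put

$$\gamma_A=\max_{J\ne\emptyset}\gamma(C_J),\qquad \tau_A=\max_{J\ne\emptyset}\tau(C_J). \tag{2.2}$$

Both $\gamma(C)$ and $\tau(C)$ are attained on an irreducible diagonal block of the block triangular form of $C$. The diagonal entries of $C_J$ are nonzero, because $A$ is a $P$-matrix.

The first lemma collects consequences of known results. Part (ii) relates $\gamma$ to the two kinds of conditions in [1]; compare [14, 16].

**Lemma 2.1.** *(i) If $C$ is irreducible with nonzero diagonal, there is an absolute norm $\nu$ such that*

$$\max_{|u|\le a}\nu(Cu)=\gamma(C)\nu(a)\quad\text{for all }a\ge0. \tag{2.3}$$

*(ii) For any $C$, let $\sigma(C)=\inf_D\|DCD^{-1}\|_2$, taken over positive diagonal $D$. Then*

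$$\sigma(C)/K_G\le\gamma(C)\le\min\{\sigma(C),\rho(|C|)\},$$

*where $K_G<1.79$ is the real Grothendieck constant.*

*Proof.* (i) The compact family $\{\Delta C\Delta'\}$ has no common nontrivial invariant subspace, and its joint spectral radius is $\gamma(C)>0$. Barabanov's theorem [13] gives a norm with $\max\nu(\Delta C\Delta'x)=\gamma(C)\nu(x)$. The left side depends only on $|x|$. Hence $\nu$ is absolute, and (2.3) follows.

(ii) The upper bounds are immediate. Let $0<r<\sigma(C)$. No matrix $r^2D-C^{\mathrm T}DC$ with positive diagonal $D$ is positive definite. By separation, some nonzero $X=\sum_lx^l(x^l)^{\mathrm T}$ satisfies $(CXC^{\mathrm T})_{ii}\ge r^2X_{ii}$ for all $i$. Krivine's inequality [15, Theorem 1.f.14] states that, for every absolute norm,

$$\nu\Big(\big(\textstyle\sum_l|Cx^l|^2\big)^{1/2}\Big)\le K_G\|C\|_\nu\ \nu\Big(\big(\sum_l|x^l|^2\big)^{1/2}\Big).$$

Thus $r\le K_G\|C\|_\nu$. For any $g>\gamma(C)$, the absolute norm $\nu(x)=\sup_{k\ge0}g^{-k}\max\|C\Delta_k\cdots C\Delta_1x\|$ has $\|C\|_\nu\le g$. □

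For upper bounds it is enough to compute the points $z^J$, even if the solution is degenerate.

**Lemma 2.2.** *Let $0<\theta<1$ and $c>0$. Suppose that for every $J$, $M$ and starting point $z$, some method with $M$ evaluations returns $z'$ such that*

$$\mathbb E\|z'-z^J\|\le c\,\theta^M\|z-z^J\|$$

*for all admissible $\varphi$. Then $\varrho_{\rm ran}\le\theta$. If these methods are deterministic, then $\varrho_{\rm det}\le\theta$.*

*Proof.* Keep a point $z$, initially zero, and a list $\mathcal L$, initially containing all index sets. In one stage, choose $J\in\mathcal L$ minimizing $\mathrm{res}_J(z)$ and compute $z'$. If $\mathrm{res}(z')\le3\,\mathrm{res}_J(z')$, replace $z$ by $z'$. Otherwise delete $J$ from $\mathcal L$. A stage uses $M+2$ evaluations.

By (2.1), the support of $z^*$ is never deleted. Hence the chosen $J$ satisfies $\|z-z^J\|\le3\|z-z^*\|$. An accepted point satisfies $\|z'-z^*\|\le9\|z'-z^J\|$.

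Take $M$ so large that $\kappa=27c\theta^M<1$. Each stage multiplies the expectation of $\kappa^{-|\mathcal L|}\|z-z^*\|$ by at most $2\kappa$. The factor is therefore at most $(2\kappa)^{1/(M+2)}$, which tends to $\theta$. □

For lower bounds we embed an equation into (1.1). Let $E\subseteq J$ and $C=(C_J)_{EE}$. Take smooth functions $\phi_i$ with $|\phi_i'|\le1$ for $i\in E$, put $\phi_i=0$ for $i\notin E$, and suppose that

$$y=sC\phi(y),\qquad y\in R^E. \tag{2.4}$$

Choose $\bar z\ge0$ with support $J$ and $\bar w\ge0$ with the complementary support. Set

$$\varphi_i(x)=\bar w_i-(A\bar z)_i+s\phi_i(x-\bar z_i).$$

The point $z=\bar z+sS_J(\phi(y))$ has $z_E=\bar z_E+y$ and $w_J=0$. It solves (1.1) whenever $z_J\ge0$ and the remaining components of $w$ are nonnegative. If $\bar z,\bar w$ are fixed and small, these conditions and $\|\varphi(0)\|\le1$ hold once $\sup|\phi|$ is small enough. Thus lower bounds for (2.4) give lower bounds for (1.1).

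Our randomized methods use the following step.

**The sampling step**

- Given a center $y$ and radii $\delta>0$, draw independent $t_i$ from a continuous positive density $p$ on $[-R,R]$, with distribution function $P$. Make one evaluation at $\xi=y+\delta t$.
- Form the model

$$\hat\varphi_i(x)=\varphi_i(\xi_i)+\delta_i\varphi_i'(\xi_i)\,\mathcal K\Big(\frac{x-y_i}{\delta_i},t_i\Big),\qquad \mathcal K(v,t)=\frac{P(t)-1_{\{t>v\}}}{p(t)}. \tag{2.5}$$

For $|v|\le R$, integration by parts gives the weighted Montgomery identity $\int(f+f'\mathcal K(v,\cdot))p=f(v)$. Therefore

$$\mathbb E\,\hat\varphi_i(x)=\varphi_i(x)\quad\text{whenever }|x-y_i|\le R\delta_i. \tag{2.6}$$

So one evaluation gives a model that is unbiased on a whole box, with independent errors in the different components.

## 3. Convergence analysis

We begin with deterministic methods.

**Theorem 3.1.** *Let $A$ be a $P$-matrix. Then $\varrho_{\rm det}(A,s)\le\gamma_As$ whenever $sL\le1/2$, and*

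$$\lim_{s\to0}\frac{\varrho_{\rm det}(A,s)}{s}=\gamma_A. \tag{3.1}$$

*Proof.* Each Picard step $z\mapsto S_J(\varphi(z))$ multiplies the error on $J$ by some $sC_J\Delta$. Hence Lemma 2.2 applies with every $\theta\in(\gamma_As,1)$. This proves the upper bound.

For the lower bound, take an irreducible $m\times m$ block $C$ with $\gamma(C)=\gamma_A$, and the norm $\nu$ from (2.3). Fix $0<\varepsilon<1/3$ and put $\lambda=(1-3\varepsilon)\gamma_As$. Choose a smooth $\chi:R\to[0,1]$ with compact support in $(-1,1)$, equal to $1$ on $[-\varepsilon/2,\varepsilon/2]$, and with $|\chi'|\le1/(1-\varepsilon)$.

Given a method, we construct $\phi^k$, $y^k=sC\phi^k(y^k)$ and $a^k>0$ with two properties:

- $\phi^k$ gives the first $k$ answers and has slopes at most $1$ in absolute value;
- $\phi_i^k$ is constant on $(y_i^k-a_i^k,y_i^k+a_i^k)$, and this interval contains the $i$th component of none of the first $k$ queries.

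Start with $\phi^0=0$, $y^0=0$, and a small multiple $a^0$ of $\mathbf 1$.

*Choice of the next solution.* Let $q$ be the next query, and write $a=a^k$. Take $|u|\le a$ attaining (2.3). Changing the sign of $u$ if necessary, we have

$$\nu\big(y^k-q+(1-2\varepsilon)sCu\big)\ge(1-2\varepsilon)\gamma_As\,\nu(a).$$

For $|x|\le a$, put

$$d=(1-2\varepsilon)u+\varepsilon x,\qquad y^{k+1}=y^k+sCd,\qquad b=|y^{k+1}-q|.$$

Then $|d|\le(1-\varepsilon)a$ and $\nu(b)\ge\lambda\nu(a)$.

If $x$ is uniform in its box, the event $b_i<\frac{\varepsilon s}{2m}\max_j|c_{ij}|a_j$ has probability at most $1/(2m)$. So some $x$ gives $b\ge\kappa s|C|a$. Here $\kappa\in(0,\varepsilon/(2m^2)]$ is fixed independently of $s$, and is so small that $\nu(\kappa s|C|a)\le\lambda\nu(a)$ for all $a\ge0$. On the segment from $\kappa s|C|a$ to $b$ we can now choose $a^{k+1}$ with

$$\kappa s|C|a^k\le a^{k+1}\le b,\qquad \nu(a^{k+1})=\lambda\nu(a^k). \tag{3.2}$$

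*The intervals are nested.* By (3.2), the normalized vectors $\hat a^k=a^k/\nu(a^k)$ satisfy $\hat a^{k+1}\ge(\kappa/\gamma_A)|C|\hat a^k$. Since $C$ is irreducible with nonzero diagonal, $|C|^m>0$. Together with $\hat a^0>0$, this gives $\hat a^k\ge\kappa'\mathbf 1$, where $\kappa'>0$ is independent of $k$ and $s$. Consequently, for small $s$,

$$|sCd|+a^{k+1}\le\varepsilon a^k/2\quad\text{at every step.}$$

Define

$$\phi_i^{k+1}(t)=\phi_i^k(t)+d_i\chi\big((t-y_i^k)/a_i^k\big),$$

and use it to answer $q$. The added term vanishes near all earlier queries. It is supported where $\phi_i^k$ is constant, so the slope bound is preserved. It equals $d_i$ on the new interval, which excludes $q_i$ by (3.2). This completes the induction.

Finally, treat the output as query $N+1$. On the instance $\phi^{N+1}$ its error is at least $\|a^{N+1}\|\ge\kappa'\lambda^{N+1}\nu(a^0)$. Also $|\phi^{N+1}|\le\sum_ka^k\le2a^0$, so the embedding applies. Thus $\varrho_{\rm det}\ge\lambda$ for small $s$, and (3.1) follows. □

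The hard instances in this proof adapt to the queries. This is impossible when the queries are random, and the answer changes.

**Theorem 3.2.** *For every $P$-matrix $A$ there is $s_0(A)>0$ such that*

$$2^{-18}\,\tau_As\le\varrho_{\rm ran}(A,s)\le2^{12}\,\tau_As\qquad\text{for }0<s\le s_0(A). \tag{3.3}$$

*Proof.* Throughout, the constants in $O(s)$ depend only on $A$.

**Upper bound.** Fix a nonempty $J$ and work in $R^J$, with $C=C_J$ and $y^*=C\varphi(y^*)$. Choose an entrywise positive $W\ge C\circ C$ with $\rho(W)<(1.3\tau_A)^2$. Use the sampling step with $R=\sqrt n$ and $p(t)$ proportional to $e^{-|t|}$. Direct integration gives $|\mathcal K(v,t)|\le2e^{|v|}$.

From $(y,\delta)$ and one evaluation at $\xi$, compute

$$\tilde y=C\varphi(\xi),\qquad \tilde v=\frac{\tilde y-y}{\delta},\qquad b=\delta(1+|t|)e^{|\tilde v|},$$

$$y'=C\hat\varphi(\tilde y),\qquad \delta'=240\,s\,(Wb^2)^{1/2}. \tag{3.4}$$

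Start from $y=z_J$ and $\delta=2\,\mathrm{res}_J(z)\mathbf 1$, stopping if this residual vanishes.

*Two invariants.* Put $v=(y^*-y)/\delta$. We claim that always $|v_i|\le R$ and $\delta_i/\delta_j\le(\max W/\min W)^{1/2}$. Both hold initially, and (3.4) preserves the second. Since $|\tilde y-y^*|\le2Rs|C|\delta$, they imply

$$\|\tilde v-v\|=O(s)\le1. \tag{3.5}$$

It follows that

$$|\hat\varphi(\tilde y)-\varphi(y^*)|\le s\delta\big(|t|+|v|+2e^{|\tilde v|}\big)\le3sb.$$

By the Cauchy–Schwarz inequality, $v'=(y^*-y')/\delta'$ satisfies $|v_i'|\le R/80$. This proves the claim.

*One step in the mean.* Condition on the past, and put $g=\delta e^{|v|}$ and $\beta=(Wg^2)^{1/2}$. By (3.5),

$$g/3\le b\le3(1+|t|)g. \tag{3.6}$$

By (2.6), the vector $\eta=\hat\varphi(y^*)-\varphi(y^*)$ has independent centered components. Moreover, $|\eta|\le3s(1+|t|)g$.

Fix $i$ and put $X_j=c_{ij}\eta_j/(s\beta_i)$. Then $|X_j|\le3\alpha_j(1+|t_j|)$ for numbers with $\sum\alpha_j^2\le1$. The variable $|t_j|$ is stochastically dominated by a standard exponential variable. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ therefore gives $\mathbb Ee^{\pm X_j/20}\le1+\alpha_j^2/2$. Hence

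$$\mathbb E\exp\Big(\frac1{20}\Big|\sum_jX_j\Big|\Big)\le2e^{1/2}<4.$$

We have $\hat\varphi(\tilde y)=\hat\varphi(y^*)$ unless some $t_j$ lies between $v_j$ and $\tilde v_j$. By (3.5), this requires $|t_j-v_j|=O(s)$, an event of probability $O(s)$. Outside that event, (3.6) gives $|v_i'|\le|\sum_jX_j|/80$. Since always $|v_i'|\le R$, we obtain $\mathbb Ee^{4|v_i'|}\le5$ for small $s$.

Also $\mathbb E(1+|t_j|)^4\le65$. So (3.6) and Jensen's inequality give $\mathbb E(\delta_i')^4\le65(720s\beta_i)^4$. For $g'=\delta'e^{|v'|}$, the Cauchy–Schwarz inequality now yields

$$\mathbb E(g')^2\le(3100s)^2\,Wg^2.$$

We iterate this inequality and use $|y-y^*|\le g$. Since $3100\cdot1.3<2^{12}$, Lemma 2.2 gives the upper bound.

**Lower bound.** Take an irreducible $m\times m$ block $C$ with $\tau(C)=\tau_A=:\tau$. Rescaling $y_i$ and $\phi_i$ by the same positive number preserves the slopes. By the Perron–Frobenius theorem we may thus assume that $(c_{ij}^2/\tau^2)$ is a stochastic matrix. Let $\omega>0$ be its stationary probability vector.

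Choose powers of two $\mu$, $\lambda$, $r_0$ such that

$$\mu\le\tfrac14\min_i\omega_i^2,\qquad 2^{-17}\tau s<\lambda\le2^{-16}\tau s,$$

with $\mu$ independent of $s$, and $r_0$ small enough for the embedding. Put $r_k=\lambda^kr_0$. We take $s$ so small that $\lambda\le\mu$.

*The random instance.* Fix $N$. Draw $u$ uniformly from $[0,r_0)^m$, and let $y=sCu$. Write $[x]_r=r\lfloor x/r\rfloor$. Choose a smooth $\chi:R\to[0,1]$, equal to $1$ on $[-3,3]$ and zero outside $[-7,7]$, with $|\chi'|\le1/2$. Define

$$\phi_i(x)=\sum_rd_{i,r}\,\chi\Big(\frac{x-[y_i]_r}{r}\Big),$$

where $r$ runs over the powers of two from $\mu r_N$ to $r_0$. Here $d_{i,r}=[u_i]_{r/2}-[u_i]_r$, except that $d_{i,r}=u_i-[u_i]_r$ for the smallest $r$.

Then $0\le\phi_i\le r_0$ and $\phi(y)=u$, so $y$ solves (2.4). A term has nonzero slope only if $2r<|x-y_i|<8r$, and this holds for at most two values of $r$. Hence $|\phi_i'|\le1$. For every $r$ in the sum, we also have:

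$$\text{if }|x-y_i|\ge8r,\text{ then }\phi_i\text{ near }x\text{ is determined by }[u_i]_r\text{ and }[y_i]_r. \tag{3.7}$$

Fix the random seed of the method. Call a product of half-open dyadic intervals in $[0,r_0)^m$, with sides $a_i\le r_k$, *$k$-good* if the first $k$ answers are the same for all $u$ in it and

$$\sum_i\omega_i(r_k/a_i)^{1/2}\le2. \tag{3.8}$$

This inequality implies $a_i\ge\mu r_k$. The initial cube is $0$-good. We claim that for $k<N$, disjoint $(k+1)$-good boxes fill at least half of any $k$-good box.

*The next query is usually inaccurate.* Condition on $u$ lying in a $k$-good box. The next query $q$ is then fixed. Write $r=r_{k+1}$.

By Ball's theorem [17], the projection of a uniform point of the unit cube onto a unit vector has density at most $\sqrt2$. So $y_i$ has density at most $\sqrt2/\beta_i$, where

$$\beta_i=s\Big(\sum_jc_{ij}^2a_j^2\Big)^{1/2}\ge s\tau\mu r_k.$$

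This implies $\mathbb E|y_i-q_i|^{-1/2}\le4\beta_i^{-1/2}$. Jensen's inequality, stationarity of $\omega$, and (3.8) give

$$\sum_i\omega_i\beta_i^{-1/2}\le(s\tau)^{-1/2}\sum_j\omega_ja_j^{-1/2}\le2(s\tau r_k)^{-1/2}.$$

By Markov's inequality, with probability at least $3/4$,

$$\sum_i\omega_i\big(r/|y_i-q_i|\big)^{1/2}\le1/8. \tag{3.9}$$

*Refinement of the box.* Split the box into dyadic cubes of side $r$. Call a cube *regular* if $sC$ maps it into a single dyadic cube of side $\mu r$. If $u$ lies in an irregular cube, some $y_i$ is within $s\|C\|r$ of $\mu r\mathbb Z$. The range of $y_i$ has length at most $\sqrt m\,\beta_i$. For small $s$, this event therefore has probability at most

$$\sum_i\Big(\frac{\sqrt m\,\beta_i}{\mu r}+3\Big)\frac{2\sqrt2\,s\|C\|r}{\beta_i}=O(s)\le\frac14.$$

So regular cubes containing a point that satisfies (3.9) fill at least half of the box.

In each such cube, fix one such point and put $b_i=|y_i-q_i|$ there. By (3.9), $b_i\ge64\omega_i^2r\ge2\mu r$. Thus $|y_i-q_i|\ge b_i/2$ throughout the cube. Let $a_i'$ be the largest power of two not exceeding $\min\{r,b_i/16\}$. Then

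$$\sum_i\omega_i(r/a_i')^{1/2}\le1+\sqrt{32}/8<2,$$

and in particular $a_i'\ge\mu r$. Split the cube into dyadic boxes with sides $a_i'$. On each of them, $[u_i]_{a_i'}$ and $[y_i]_{a_i'}$ are constant and $|y_i-q_i|\ge8a_i'$. By (3.7), these boxes are $(k+1)$-good. This proves the claim.

Disjoint $N$-good boxes thus have total probability at least $2^{-N}$. The output is constant on each of them. By the density bound, its conditional mean error is at least $\beta_1/(4\sqrt2)\ge s\tau\mu r_N/6$. Averaging over the seed, we find a fixed instance whose mean error is at least a constant times $(\lambda/2)^N$. Hence $\varrho_{\rm ran}\ge\lambda/2\ge2^{-18}\tau s$. □

Both lower bounds remain valid if an evaluation returns derivatives of all orders. The constants in (3.3) have not been optimized.

The preceding proofs need $s$ to be small in a way that depends on $A$. Next we remove this restriction from the deterministic lower bound, at a cost depending only on the number of evaluations. We assume that $A-sI$ is a $P$-matrix. Then (1.1) has at most one solution, since $A+\Psi$ is a $P$-matrix for every diagonal $\Psi$ with $|\Psi|\le sI$.

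**Theorem 3.3.** *Let $A-sI$ be a $P$-matrix, and let $\nu$ be an absolute norm on $R^J$ with $s\|C_J\|_\nu\le1$. Let $B$ be a closed $\nu$-ball of radius $\delta$ in the positive orthant of $R^J$. For every deterministic method with $N$ evaluations, there is an admissible $\varphi$ whose solution has support $J$ and satisfies $z_J^*\in B$ and*

$$\nu\big(z_J^{(N)}-z_J^*\big)\ge\frac{(s\gamma(C_J))^N}{(40(N+1)^3)^{N+1}}\ \delta. \tag{3.10}$$

*Proof.* Use (2.4) with $C=C_J$, with $\bar z_J$ the center of $B$, and with $\bar w$ large. Put $M=N+1$ and treat the output as query $M$. Define absolute norms by

$$\nu_0=\nu,\qquad\nu_{j+1}(a)=\max_{|u|\le|a|}\nu_j(sCu).$$

By induction, $\nu_{j+1}\le\nu_j$. If $\nu_M\le\kappa\nu_1$, then $\nu_{N+j}\le\kappa\nu_j$ for all $j\ge1$, and so $\kappa\ge(s\gamma(C))^N$. We can therefore choose $a^0\ge0$ with $\nu_1(a^0)=\delta$ and $\nu_M(a^0)\ge(s\gamma(C))^N\delta$.

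Start with $\phi^0=0$ and $y^0=0$. Let $\chi$ be smooth with compact support in $(-1,1)$, $\chi(0)=1$ and $|\chi'|\le2$. At query $k+1$, put $j=M-k-1$, and choose $|u|\le a^k$ with $\nu_j(sCu)=\nu_{j+1}(a^k)$. For $|t|\le1$, define

$$f_i^t(x)=\phi_i^k(x)+\frac{tu_i}{10M^2}\,\chi\Big(\frac{x-y_i^k}{a_i^k}\Big),\qquad v=\frac{sCu}{10M^2}.$$

No term is added when $a_i^k=0$. Over all $M$ steps, the slopes stay at most $1/(5M)$ in absolute value.

The solution $y(t)$ of (2.4) for $f^t$ satisfies

$$y(t)-y^k-tv=sC\big(f^t(y(t))-f^t(y^k)\big).$$

Consequently,

$$\nu_l\big(y(t)-y^k-tv\big)\le\frac{\nu_l(v)}{5M-1}\le\frac{\nu_l(v)}{4M}\quad\text{for every }l. \tag{3.11}$$

Let $D_i(x)$ be the smaller of $|v_i|$ and the distance from $x$ to the $i$th components of the first $k+1$ queries. For uniform $t\in[-1,1]$ we have $\mathbb ED_i(y_i^k+tv_i)\ge|v_i|/(2M)$. Each $D_i$ is 1-Lipschitz. By convexity of $\nu_j$ and (3.11), some $t$ therefore gives

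$$\nu_j\big(D(y(t))\big)\ge\frac{\nu_j(v)}{4M}=\frac{\nu_{j+1}(a^k)}{40M^3}.$$

For this $t$, set $\phi^{k+1}=f^t$, $y^{k+1}=y(t)$ and $a^{k+1}=D(y(t))$, and answer the query with $\phi^{k+1}$. Later changes vanish near all earlier queries. The final error is at least $\nu(a^M)\ge(40M^3)^{-M}\nu_M(a^0)$, which proves (3.10).

Lastly, $\nu_1(a^{k+1})\le\nu(v)\le\nu_1(a^k)/10$ and $\nu(y^{k+1}-y^k)\le2\nu(v)$. Summing gives $\nu(y^M)\le\delta$, so $z_J^*\in B$. □

Picard iteration on $J$, started at the center of $B$, has error at most $(s\|C_J\|_\nu)^N\delta$. By Lemma 2.1, some weighted 2-norm has $\|C_J\|_\nu\le2\gamma(C_J)$. Suppose that $s\|C_J\|_\nu\le1/2$ in such a norm, and that $J$ and $B$ are known. Then the number of Picard steps needed for a small relative error $\varepsilon$ is optimal up to a factor $O(\ln\ln(1/\varepsilon))$, uniformly in $A$ and $n$.

We now give a randomized method that also needs only an explicit bound on $s$.

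**Theorem 3.4.** *Let $A$ be a nonsingular $M$-matrix with $A\mathbf 1\ge0$ and $s\|A^{-1}\|\le1/4$. Let $\theta$ be the largest Euclidean norm of a row of $sA^{-1}$. For $N\ge1$ and $0<\varepsilon<1$, put*

$$M=\lceil\log_2(1/\theta)\rceil,\qquad \ell=\sqrt{2\ln\big(nN(M+2)/\varepsilon\big)}.$$

*Given $z^{(0)}$ and $\delta\ge\|z^{(0)}-z^*\|$, a randomized method with $N$ evaluations achieves, for every admissible $\varphi$,*

$$\|z^{(N)}-z^*\|\le(21\ell\theta)^N\delta \tag{3.12}$$

*with probability at least $1-\varepsilon$. Moreover, $\varrho_{\rm ran}(A,s)\le c\,\theta\ln(n/\theta)$ for an absolute constant $c$.*

*Proof.* For an $M$-matrix, $S(q)$ is the least element of $\{z\ge0:Az+q\ge0\}$ [12]. Both $S(q)+A^{-1}|\eta|$ and $S(q)-A^{-1}\eta+\|A^{-1}\eta\|\mathbf 1$ belong to the corresponding set for $q+\eta$. Exchanging the roles of $q$ and $q+\eta$, we obtain

$$|S(q+\eta)-S(q)|\le A^{-1}|\eta|,\qquad\|S(q+\eta)-S(q)\|\le2\|A^{-1}\eta\|. \tag{3.13}$$

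Suppose $\|z-z^*\|\le\delta$, and put $v=(z^*-z)/\delta$. Apply the sampling step with center $z$, equal radii $\delta$, and the uniform density on $[-1,1]$. Then $\mathcal K(v,t)=t+1-2\cdot1_{\{t>v\}}$. Without further evaluations, compute

$$x^0=z,\qquad x^{j+1}=S(\hat\varphi(x^j)),\quad 0\le j<M.$$

The vector $\eta=\hat\varphi(z^*)-\varphi(z^*)$ has independent centered components, bounded by $4s\delta$. Put $r_0=1$ and $r_{j+1}=r_j/2+10\ell\theta$. Let $b^j$ be the vector of indicators of $|t_i-v_i|\le r_j$; each has mean at most $r_j$. By Hoeffding's inequality, the bounds

$$\|A^{-1}\eta\|\le4\ell\theta\delta,\qquad s\|A^{-1}b^j\|\le r_j/4+\ell\theta\quad(0\le j<M)$$

all hold outside an event of probability at most $n(M+2)e^{-\ell^2/2}=\varepsilon/N$.

Assume that they hold. If $\|x^j-z^*\|\le r_j\delta$, then $|\hat\varphi(x^j)-\hat\varphi(z^*)|\le2s\delta b^j$. By (3.13),

$$\|x^{j+1}-z^*\|\le2\delta(r_j/4+\ell\theta)+8\ell\theta\delta=r_{j+1}\delta.$$

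Thus $\|x^M-z^*\|\le(2^{-M}+20\ell\theta)\delta\le21\ell\theta\delta$. Repeating this $N$ times with the updated center and radius proves (3.12).

For the last assertion, use one evaluation to obtain $\delta=2\,\mathrm{res}(z)$. Apply (3.12) with $N=M$ and $\varepsilon=\theta^M$, and project the output onto the cube of radius $\delta$ about $z$. These $M+1$ evaluations multiply the mean error by at most $6(21\ell\theta)^M$. Since $\theta^{-1/(M+1)}\le2$ and $\ell=O(\ln(n/\theta))$, the assertion follows. □

## 4. Examples

**Example 4.1.** *Let $A$ be the standard finite-difference negative Dirichlet Laplacian on the unit cube in dimension $d\le3$, with mesh size $h\le1/4$. Then $\gamma_A$ is of order $1$ and $\tau_A$ is of order $h^{d/2}$. For $0<s\le2$,*

$$c_1s\le\varrho_{\rm det}(A,s)\le c_2s,\qquad \varrho_{\rm ran}(A,s)\le c_3\,sh^{d/2}\ln\frac1{sh}, \tag{4.1}$$

*with positive constants depending only on $d$.*

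The eigenvalues satisfy $4|k|^2\le\lambda_k\le\pi^2|k|^2$, where $k$ is the multi-index. The orthonormal eigenvectors have entries bounded by $(2h)^{d/2}$. Since $0\le A_{JJ}^{-1}\le(A^{-1})_{JJ}$, both maxima in (2.2) occur at the full index set. Hence $\gamma_A=1/\lambda_{\min}$, and

$$\frac{h^d}{\lambda_{\min}^2}\le\frac{\operatorname{tr}A^{-2}}n\le\tau_A^2\le\max_i(A^{-2})_{ii}\le(2h)^d\sum_k\lambda_k^{-2}=O(h^d).$$

Also $\|A^{-1}\|\le1/8$. Theorems 3.1 and 3.4 now give the upper bounds in (4.1).

For the lower bound, let $E$ consist of the $m$ grid points in $[1/4,3/4]^d$. For $1\le t\le2$, the first sine mode dominates the one-dimensional discrete heat kernel on $[1/4,3/4]$, so its entries there are at least a constant times $h$. From $A^{-1}\ge\int_1^2e^{-tA}dt$ we obtain $(A^{-1})_{ij}\ge\kappa/m$ for $i,j\in E$, where $0<\kappa\le1/8$ depends only on $d$.

We repeat the construction of Theorem 3.1 with a common radius $a$. This time we allow a total of at most $m/2$ query components inside the intervals. Let $T\subseteq E$ be the set of indices whose intervals contain none, so that $|T|\ge m/2$.

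For $i\in T$, add a bump of height $ta/4$ that is constant on the middle half of the interval. The solution moves by $tv$, where $s\kappa a/8\le|v_i|\le a/16$ for every $i\in E$. Take the new radius to be $s\kappa a/24$. At most $3m/2$ old or new query components can enter the new intervals. For uniform $t\in[-1,1]$, each does so with probability at most $1/3$. Some $t$ therefore preserves the invariant.

Treating the output as a last query, we see that some component has an error at least equal to the final radius. Hence $\varrho_{\rm det}\ge s\kappa/24$.

In particular, fix $s\le2$ and $\alpha>0$, and suppose that a known error bound is to be reduced by the factor $h^\alpha$. Deterministic methods need order $\ln(1/h)$ evaluations. For small $h$, (3.12) shows that $\lfloor2\alpha/d\rfloor+1$ randomized evaluations suffice with probability at least $1-h$.

**Example 4.2.** *Let $A=I-Z$, where $Z$ is the cyclic shift of order $n\ge4$ with one sign reversed.*

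The proper principal minors of $A-sI$ are powers of $1-s$, and its determinant is $(1-s)^n+1$. So it is a $P$-matrix for every $s<1$. The proper principal submatrices of $A$ are unit triangular after a permutation. All entries of $A^{-1}$ are $\pm1/2$, and $A$ has the eigenvalue $1-e^{\mathrm i\pi/n}$. Therefore

$$n/\pi\le\gamma_A\le n/2,\qquad\tau_A=\sqrt n/2.$$

Thus the range of $s$ that guarantees uniqueness determines neither optimal factor. The ratio $\gamma_A/\tau_A$ has the largest possible order, since always $\gamma(C)\le\rho(|C|)\le\sqrt n\,\tau(C)$.

## 5. Concluding remarks

For each $P$-matrix and sufficiently weak nonlinearities, the best convergence factor for (1.1) is governed by $\gamma_A$ for deterministic methods and by $\tau_A$ for randomized methods. In particular, no choice of splitting or parameter matrix improves on $\gamma_As$ to first order. For the obstacle problem, randomization gives a factor that improves under mesh refinement at a fixed slope bound $s\le2$.

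These results count evaluations of $\varphi$ and $\varphi'$, not arithmetic. As in [1], no bound on $\varphi''$ is assumed, so they do not conflict with the local superlinear convergence of Newton's method on a fixed smooth problem. We have not proved that $\varrho_{\rm det}\ge c\,\gamma_As$ with an absolute constant $c$ throughout the range $sL\le1/2$. Theorem 3.3 and Example 4.1 are partial results in that direction.
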